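# An exponential lower bound for the accelerated least *p*th algorithm on linear minimax problems

Claude

*Autonomous unpublished manuscript*

Charalambous' accelerated least *p*th algorithm combines a multiplier update with a geometrically increasing exponent $p$. Its published analysis is local. We show that, with its standard level $\xi=0$, uniform initial multipliers and exact minimizations, the algorithm can need exponentially many iterations for every fixed growth factor. The examples have $O(N)$ affine functions and variables, with data of polynomial bit length. Until the sum of the exponents exceeds $2^{2^N}$, every iterate and every average of iterates has relative error at least $1/4$, although no multiplier vanishes. Without the multiplier update, geometric growth of $p$ gets below this error in $O(\log\log N)$ iterations. The case $p=2$ gives a doubly exponential lower bound for Lawson's algorithm.

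*Key words:* Minimax Optimization, Least *p*th Optimization, Multiplier Methods, Lawson's Algorithm, Lower Bounds.

## 1. Introduction

We consider the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$

The least *p*th method [2] replaces the maximum by a $p$-norm and lets $p$ grow. To avoid very large exponents, Charalambous [3] added multipliers. Under regularity assumptions he proved local linear convergence for large fixed $p$, and local superlinear convergence when $p\to\infty$. His most successful variant updates the multipliers and multiplies $p$ by 10 at each iteration. The growth of $p$ is meant to carry the iterates into the region where the local theory applies.

We show that this first phase admits no polynomial bound, even for affine $f_i$. On our examples the iterates run through the states of a binary counter. With $p\leftarrow cp$ and $c>1$ fixed, constant accuracy takes $\Omega(2^N)$ iterations, by which time $p$ is doubly exponentially large. The multipliers can thus greatly increase the exponent that they were introduced to keep small.

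For $p=2$ and absolute residuals the iteration is Lawson's algorithm [9, 10], whose asymptotic linear convergence was proved by Cline [4]. A residual that vanishes exactly is known to remove a weight permanently; see [13], and [11] for the same effect in $\ell_1$ regression. That does not occur here: all residuals stay above $2^{-N^{O(1)}}$ during the iterations considered. Ene and Vladu [5] obtained polynomial bounds for a different, thresholded update. We know of no published superpolynomial lower bound for the algorithm of [3] with a growing exponent.

Counters have been used for lower bounds since Klee and Minty [8]. The idea of an auxiliary device that postpones improving moves appears in the work of Friedmann [7] and Fearnley [6]. Our device exploits the concavity of the logarithm, and it must work when one iteration changes the logarithms of the multipliers more than all earlier iterations together.

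## 2. Notations and assumptions

### 2.1. Notations

We write $F^*$ for the optimal value of (1), $a_+=\max(a,0)$ and $\log=\log_2$. Constants in $O$, $\Omega$ and $\Theta$ depend only on the numbers $c$ and $p_1$ below. The integer $N$ is sufficiently large in terms of $c$ and $p_1$.

### 2.2. Assumptions

(a) The initial multipliers are $u_i^1=1/m$, and each subproblem is minimized exactly.

(b) The numbers $p_1\ge2$ and $c\ge1$ are fixed, and $2\le p_{r+1}\le cp_r$ for all $r$.

(c) Except in Proposition 2, the level parameter of [3] is $\xi=0$, and $F^*>0$.

## 3. The accelerated least *p*th algorithm

Under these assumptions the algorithm of [3, Section 4.2] is

$$x^r\in\arg\min_x\sum_i u_i^r f_i(x)_+^{p_r},\qquad u_i^{r+1}=\frac{u_i^rf_i(x^r)_+^{p_r-1}}{\sum_j u_j^rf_j(x^r)_+^{p_r-1}}. \tag{2}$$

Suppose that the $f_i$ are affine, that their gradients span $\mathbf R^n$, and that $u^r>0$. Consider a point at which all $f_i$ are positive and the updated multipliers satisfy

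$$\sum_i u_i^{r+1}\nabla f_i=0. \tag{3}$$

This point is the unique minimizer in (2), because the objective is convex and is strictly convex near the point. The same holds if each $f_i$ is replaced by $|f_i|$. The algorithm then supplies the lower bound

$$D_r=\min_x\sum_i u_i^{r+1}f_i(x)=\sum_i u_i^{r+1}f_i(x^r)\le F^*.$$

By Hölder's inequality, $D_r$ is at least the least *p*th value $(\sum_i u_i^rf_i(x^r)^{p_r})^{1/p_r}$.

For comparison we record two upper bounds. Both follow from the standard multiplicative weights argument [1].

**Proposition 1.** *If $f_i(x^l)\ge F^*/\kappa>0$ for all $i$ and all $l<r$, then*

$$F(x^r)\le F^*\,(m\kappa^{T})^{1/(p_r-1)},\qquad T=\sum_{l<r}(p_l-1).$$

**Proof.** By Hölder's inequality and minimality, the denominator in (2) at iteration $l$ is at most $(F^*)^{p_l-1}$. Hence $1\ge u_i^{r+1}\ge m^{-1}\prod_{l\le r}(f_i(x^l)_+/F^*)^{p_l-1}$. ∎

When $\xi>F^*$, the algorithm of [3] instead minimizes $\sum_i u_i^r(\xi-f_i)^{-p_r}$ over $\{F<\xi\}$. It then multiplies $u_i^r$ by $(\xi-f_i(x^r))^{-p_r-1}$ and normalizes. In this case averaging works, as it does for the exponential multiplier method [12].

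**Proposition 2.** *Let the $f_i$ be convex and differentiable, let $\xi>F^*>-\infty$, and suppose the minimizers exist. Put $T=\sum_{l\le r}(p_l+1)$ and $\bar x=T^{-1}\sum_{l\le r}(p_l+1)x^l$. Then*

$$F(\bar x)-F^*\le(\xi-F^*)\frac{\ln m}{T}.$$

**Proof.** The point $x^l$ minimizes $\sum_i u_i^{l+1}f_i$, so $\sum_i u_i^{l+1}(\xi-f_i(x^l))\ge\xi-F^*$. By Jensen's inequality, the reciprocal of the normalizing denominator satisfies

$$\sum_i u_i^{l+1}(\xi-f_i(x^l))^{p_l+1}\ge(\xi-F^*)^{p_l+1}.$$

Since $u_i^{r+1}\le1$, the weighted geometric mean of the numbers $\xi-f_i(x^l)$ is at least $(\xi-F^*)m^{-1/T}$. The same bound holds for their arithmetic mean, and hence for $\xi-f_i(\bar x)$. ∎

## 4. The example

### 4.1. The functions

Put

$$\rho=3N,\quad R_k=4^k,\quad K=4^{N+2},\quad G=2R_N,\quad W=\rho^{12},$$

$$\omega=2^{-\rho^3},\quad \chi=2^{-\rho^4},\quad \delta=2^{-\rho^{11}},\quad \zeta=\delta^3.$$

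Let $\nu_1=\rho$, $\nu_2=\rho^2$ and $\nu_k=\rho^7$ for $k\ge3$. Let $\gamma_k=2^{-\nu_k}$ for $k\le3$ and $\gamma_k=2^{-2\rho}$ for $k\ge4$. Define

$$\theta_k=\frac{\gamma_k+4R_k-\delta}{K-\gamma_k-4R_k},\qquad h_k=\gamma_k+\frac{\gamma_k-\delta}{\theta_k}.$$

Then $4^{-N}\le\theta_k\le1/2$, and $2.9\gamma_k\le h_k\le2^{-\rho}$ for $k\ge4$. These choices give, for every real $s$,

$$(1+\theta_k)(\gamma_k+4R_ks)-\theta_k\big((1-s)h_k+sK\big)=\delta. \tag{4}$$

The variables are $z$ and $s_k,y_{k0},y_{k1}$ for $1\le k\le N$. Put $s_{N+1}=1$, and write $s^{(0)}=s$ and $s^{(1)}=1-s$.

Each variable has one function depending on it alone, called its *meter*:

$$X_k=\gamma_k+R_k(3-2s_k),\qquad y_{kb}\ \ (b=0,1),\qquad g_+=G+\alpha z.$$

The other functions are called *particles*. With the abbreviation

$$\mu_{kb}=X_k+3R_k\big(s_k-s_{k+1}^{(b)}\big), \tag{5}$$

they are $N$ copies of $g_-=G(1-z/2)$, together with

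$$\begin{aligned}
A_{kb}&=(1+\theta_k)\mu_{kb}-\theta_ky_{kb}+\beta z &&(1\le k\le N,\ b=0,1),\\
P_i&=\omega(1+s_i)+(K-2\omega)s_1-\zeta\sum_{k>i}(y_{k0}+y_{k1})+\beta z &&(3\le i<N),\\
H_k&=h_k(1-s_k)+\chi s_k-\zeta(y_{k0}+y_{k1})+\beta z &&(4\le k\le N).
\end{aligned}$$

Each of these functions has its own coefficient $\beta$. We choose these and $\alpha$ in Lemma 1. In all, $n=3N+1$ and $m=8N-5$. The pair $A_{k0},A_{k1}$ is *layer* $k$, and the $P_i$ and $H_k$ are *signals*.

Let $w_i$ denote unnormalized multipliers, called *weights*. For a variable $v$ with meter $f_v$, equation (3) reads

$$w_v=\sum_{\text{particles }i}a_{vi}w_i,\qquad a_{vi}=-\partial_vf_i/\partial_vf_v. \tag{6}$$

We designate some particles with $a_{vi}>0$ as the *owners* of $v$:

- The owners of $s_k$ are $A_{k0}$ and $A_{k1}$. Their coefficients are equal.
- The owners of $y_{kb}$ are all particles that depend on it. These are $A_{kb}$ and, if $k\ge4$, the signals $H_k,P_3,\dots,P_{k-1}$.
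- The owners of $z$ are the copies of $g_-$.

### 4.2. Intuitive ideas

The logarithm of a weight moves with velocity $\log f_i$. Layer $k$ stores information in which of its two weights is larger. When $s_k=1$ the smaller weight is normally catching up, and when it overtakes, $s_k$ becomes 0.

Layers 1 to 3 form a clock which briefly raises the $P_i$ to about $K$. By (4), this pushes the value of a waiting particle down to $\delta$, and a short period at $\delta$ undoes a long period of growth. The lowest waiting layer escapes the last such setback, so it switches first. Its switch resets all lower bits to 1. The signal $H_k$ protects a layer that is not waiting.

### 4.3. The first iteration

The *position* of a particle is $\lambda=\log w$.

**Lemma 1.** *There are rational numbers $\alpha$ and $\beta$ of $N^{O(1)}$ bits, with $200G\le\alpha\le NG$ and $|\beta|\le2^{O(\rho)}$, for which the following hold. All $f_i(x^1)$ lie in $[2^{-N^{O(1)}},2^\rho]$, and $g_+(x^1)\ge100G$. After a common scaling of $u^2$, the positions differ by at most 1 from*

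$$\lambda(A_{k0})=2kW,\quad\lambda(A_{k1})=(2k-\nu_k)W,\quad\lambda(P_i)=\lambda(H_k)=-\rho^3W,\quad\lambda(g_-)=\rho W. \tag{7}$$

*Moreover, at some point with $z=1$ all functions other than $g_\pm$ lie in $(0,2]$.*

**Proof.** Give the particles the weights (7), and define the weights of $X_k$ and $y_{kb}$ by (6). These do not involve $\alpha$ or $\beta$. They are positive, since for $X_k$ the term of $A_{k0}$ outweighs all others. For each function except $g_+$ put

$$v_i=\tfrac G2\,(2^{-\rho W}w_i)^{1/(p_1-1)}.$$

This is $G/2$ for $g_-$, and lies in $[2^{-N^{O(1)}},1]$ for the others.

Let $\tilde x$ be the point with $z=1$ at which the meters $X_k$ and $y_{kb}$ take the values $v_i$. Choose each $\beta$ so that its particle takes the value $v_i$ at $\tilde x$. Then $|\beta|\le2^{O(\rho)}$. Choose $\alpha>0$ with

$$\alpha(G+\alpha)^{p_1-1}=N(G/2)^{p_1}-\sum_i\beta_iv_i^{p_1-1}.$$

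The last sum is $o(1)$, so $\alpha/G=\Theta(N^{1/p_1})$. By construction $\tilde x$ is stationary for $\sum_i(f_i)_+^{p_1}$.

Now round $\alpha$ and the $\beta$'s to $B$ binary places. There is an $\varepsilon=2^{-N^{O(1)}}$ such that, for a sufficiently large polynomial $B$, the following hold within distance $\varepsilon$ of $\tilde x$. Each $f_i$ is positive, $f_i^{p_1-1}$ is within a factor 2 of its intended value, and the Hessian of the objective is at least $\varepsilon I$. The meters alone supply the last bound. The gradient at $\tilde x$ has norm at most $2^{N^{O(1)}-B}<\varepsilon^2/2$. Hence $x^1$ lies in this ball. ∎

### 4.4. An auxiliary process

Define *grid times* by $t_1=W$ and $t_r=t_{r-1}+p_r-1$. Then

$$t_r\le(c+1)t_{r-1}. \tag{8}$$

Iteration $r\ge2$ is regarded as a *step* from $t=t_{r-1}$ to $t'=t_r$, of length $\Delta\ge1$.

We first study a process with safeguards, and then prove that the safeguards never act. Its state consists of the particle weights, which start as in Lemma 1. Consider $x$ in the box

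$$-\delta^2\le s_k\le1+\delta^2,\qquad0\le y_{kb}\le2^\rho,\qquad|z|\le8\zeta.$$

The *speed* $\hat f_i$ of a particle is $f_i(x)$, except for a *floor* and a *cap*:

$$\hat A_{kb}=\max(A_{kb},\delta/2),\qquad\hat P_i=\min\big(P_i,\,(2^{-t'}/w(P_i))^{1/\Delta}\big).$$

The new weights are $w_i'=w_i\hat f_i^\Delta$. We interpolate positions linearly, so their slopes are $\log\hat f_i$. By induction, signals have position at most $-t$ at every time $t$, and

$$\omega/2\le\hat P_i\le2^\rho,\qquad\chi/2\le H_k\le1/2,\qquad\delta/2\le\hat A_{kb}\le8R_k. \tag{9}$$

For a variable $v$, let $S_v=\sum a_{vi}w_i$, summed over its owners. Let $e_v$ be the corresponding sum over the other particles, divided by $S_v$. Define $S_v'$ and $e_v'$ likewise from $w'$, and put

$$M_v=(S_v'/S_v)^{1/\Delta}.$$

Thus $M_v$ is a weighted power mean of the owners' speeds. Let $\hat e$ denote $e$ *truncated* to $[-\zeta,\zeta]$.

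Given $x$, find the value of each variable $v$ at which its meter equals

$$M_v\left(\frac{1+\hat e_v'}{1+\hat e_v}\right)^{1/\Delta}, \tag{10}$$

and *project* the result onto the box. This is a continuous map of the box into itself. By Brouwer's theorem it has a fixed point. We choose one as the point of this step.

Suppose that the floor, cap, truncation and projection are idle up to some step. Then all function values are positive, and (10) says exactly that (6) is preserved when each meter weight is multiplied by $f_v^\Delta$. Equation (6) holds at $t_1$. By Section 3, the process therefore coincides with algorithm (2) up to that step.

## 5. Global results

Write $a\lesssim b$ for $a\le b+2^{O(\rho)}\zeta$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. Such errors are much smaller than $\delta^2$. They will be added over at most $N$ layers, but never over steps.

A particle *dominates* another if its position is larger by at least $3W/4$. In (6), every coefficient is at most $2^{W/2}$ times that of any owner in absolute value. Hence deleting owners which are dominated by retained owners at both ends of a step changes $M_v$ only up to $\approx$.

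Put $\Lambda_k=\log\big(w(A_{k0})+w(A_{k1})\big)$. Its slope is $\log M_{s_k}$.

**Lemma 2.** *In every step the following hold.*

(a) $\min(\hat A_{kb},y_{kb})\lesssim\mu_{kb}\lesssim\max(\hat A_{kb},y_{kb})$.

(b) *The projection is idle, $0\lesssim s_k\lesssim1$, $y_{kb}=M_{y_{kb}}$ and $X_k\approx M_{s_k}$.*

(c) *$R_k\le M_{s_k}\le4R_k$ and $t\le\Lambda_k\le\rho t$. The truncation is idle for all variables except possibly $z$.*

**Proof.** We have $A_{kb}-\mu_{kb}\approx-\theta_k(y_{kb}-\mu_{kb})$, and $\mu_{kb}>\delta$ on the box. This gives (a).

The projection is idle for $y_{kb}$ by (9). For $z$, the factor after $M_v$ in (10) lies in $[1-3\zeta,1+3\zeta]$. So $z=\pm8\zeta$ is mapped to a number of the opposite sign and is not a fixed point.

For $s_k$ we use induction over the steps, and downward induction on $k$ within a step. Suppress the index $k$. Since signals have position at most $-W$,

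$$y_b^\Delta=\frac{w_b'+E'}{w_b+E},\qquad0\le E,E'\le\zeta, \tag{11}$$

where $w_b$ is the weight of $A_b$. Therefore

$$\min(\hat A_b,y_b)^\Delta\ge\frac{w_b'}{w_b+E},\qquad\max(\hat A_b,y_b)^\Delta\le\frac{w_b'+E'}{w_b}.$$

Take mediants over $b=0,1$, and use $w_0+w_1\ge1$ and (a). With $M=M_{s_k}$, this gives

$$\max_b\mu_b\gtrsim M,\qquad\min_b\mu_b\lesssim\max(M,1).$$

If the projection does not raise $s_k$, then $X_k\gtrsim M$. So $\min_b\mu_b\lesssim X_k$, and (5) gives $s_k\lesssim1$. If it does not lower $s_k$, then $X_k\lesssim M$, and similarly $s_k\gtrsim0$. The first statement rules out lowering to $1+\delta^2$, and the second rules out raising to $-\delta^2$. This proves (b).

The bounds on $M_{s_k}$ follow, and with (7) so do those on $\Lambda_k$. Also $\Lambda_k-\Lambda_{k-1}$ is nondecreasing, hence at least $W$. The particles which depend on $s_k$ without owning it are signals or belong to layer $k-1$. They are therefore dominated by an owner, and $|e_{s_k}|\le\zeta$. ∎

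The *depth* of $A_{kb}$ is $\Lambda_k-\lambda(A_{kb})$. By (9) and Lemma 2,

$$-3\le\text{slope of a depth}\le2\rho^{11},\qquad\text{depth}\le2\rho^{11}t. \tag{12}$$

A layer is *settled* in a step if one of its particles has depth at least $W$ at both ends. That particle is the *follower*, and the other is the *leader*.

**Lemma 3.**

(a) *If layer $k$ is settled with leader $A_{kb}$, then $\hat A_{kb}\approx\mu_{kb}$ and $s_k\approx s_{k+1}^{(b)}$. The follower has $\mu\approx\gamma_k+4R_ks_k$.*

(b) *Suppose that $s_{k+1}^{(b)}\approx0$ in some consecutive steps, and that $A_{kb}$ has depth less than $W$ at one end of the first. Then in all these steps $\hat A_{kb}\gtrsim3R_k$, and $\lambda(A_{kb})-\lambda(A_{k,1-b})$ has slope at least $1/2$.*

**Proof.** From (11),

$$w_b\ge1\ \Rightarrow\ \hat A_b\lesssim y_b\lesssim\max(\hat A_b,1),\qquad\quad w_b'\ge1\ \Rightarrow\ y_b\lesssim\hat A_b. \tag{13}$$

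In (a) both hypotheses hold, so $y_b\approx\hat A_b\approx\mu_b$. The leader dominates the follower, so $X_k\approx\hat A_b$. Now apply (5).

In (b) one hypothesis of (13) holds, because $\Lambda_k\ge W$. Since $\mu_b\gtrsim3R_k$, Lemma 2(a) gives $\hat A_b\gtrsim3R_k$. Also $\mu_{1-b}\lesssim\gamma_k+R_k$, so $\hat A_{1-b}\le2R_k$. This gives the slope. The depth of $A_{kb}$ decreases, so the argument repeats in the next step. ∎

If layers $k,\dots,N$ are settled, then $s_k\approx0$ or $s_k\approx1$. We call this value the *bit* of layer $k$. While all higher layers remain settled, Lemma 3 has two consequences.

- A settled layer with bit 0 stays settled.
- Suppose a layer with bit 1 first fails to be settled in a step beginning at $T$. By (8) and $W\le T$, its old leader first has depth at least $W$ at a grid time $O(T)$. We call the steps up to that time a *flip*. Afterwards the layer is settled with bit 0.

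Suppose the layers below a flipping layer $k$ had bit 0 and remain settled. Then Lemma 3(a) gives

$$s_i\approx1-s_k\quad(i<k)\quad\text{during the flip}. \tag{14}$$

Thus all their bits become 1.

We say that the process is *ready* at the grid time $\tau$, with index $j\ge4$, if the following hold.

(R1) In the step ending at $\tau$ all layers are settled, and $j$ is the lowest layer with bit 1. Layer $j$ is not settled in the next step.

(R2) The follower of layer $k$ has depth at least $\nu_k\tau/2$ if $k\le3$, and at least $\rho^{13/2}\tau$ if $k\ge4$ and $k\ne j$.

(R3) $\lambda(P_i)\le-\rho^3\tau/3$ for all $i$.

(R4) If layer $k\ge4$ has bit 0 and follower $A_{kb}$, then $\log S_{y_{kb}}\ge-3\rho\tau$.

At $t_1$, Lemma 1 gives (R2) for every layer, and (R3). The leaders are the $A_{k0}$, so all bits are 1. We treat $t_1$ as ready with index $N+1$ and an empty flip.

**Lemma 4.** *Suppose the process is ready at $\tau$ with index $j\ne N$, and the cap has been idle so far. Let $j'$ be the lowest layer $k\ge4$ with bit 1 after the flip of $j$. Then the process is ready with index $j'$ at a time $\tau'=\Theta(\rho^{14}\tau)$. On $[\tau,\tau']$ the floor and the cap are idle, and the layers $k\ge4$ are settled apart from the flip of $j$.*

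**Proof.** By (R2) and (12), the flip of $j$ ends at a time $\tau_0=O(\tau)$, with all other layers still settled. For $k\ge4$, "bit" will mean the bit after this flip.

Let $\tau'$ be the start of the first later step in which some layer $k\ge4$ is not settled, with $\tau'=\infty$ if there is none. The highest such layer has bit 1. By (R2), (8) and (12), $\tau'\ge\rho^6\tau$. All assertions below concern times in $[\tau,\tau']$.

*Part 1: the clock.* For $k\le3$ we have $y_{kb}=\hat A_{kb}\approx\mu_{kb}\gtrsim\gamma_k$. So depths in layer $k$ never exceed $2\nu_kt$. By Lemma 3(a), the follower's depth has slope at least $\nu_k$ when the bit is 0, and at most $-1$ when it is 1.

Suppose a higher flip beginning at $T$ sets this bit to 1, and the depth at $T$ is at least $\nu_kT/2$. By (8) and (12), layer $k$ then flips at a time $\Theta(\nu_kT)$, unless a higher layer intervenes. The depth condition holds at $\tau$ by (R2). It also holds whenever the bit was 0 on $[T/2,T]$.

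Applying this repeatedly, we find that the bits $s_3s_2s_1$ pass through the following states, separated by flips.

| State | 111 | 110 | 101 | 100 | 011 | 010 | 001 |
|---|---|---|---|---|---|---|---|
| Order of its end time | $\rho\tau$ | $\rho^2\tau$ | $\rho^3\tau$ | $\rho^7\tau$ | $\rho^8\tau$ | $\rho^9\tau$ | $\rho^{10}\tau$ |

The state is 000 thereafter. Each state in the table ends at $\Omega(\rho)$ times its starting time.

*Part 2: the signals $P_i$.* The slope of $\lambda(P_i)$ is always at most $\rho$, and is at most $2-\rho^3$ in states with last bit 0.

Each interval outside those states starts at some $T$ and ends at $O(\rho T)$. At $T$ we have $\lambda(P_i)\le-\rho^3T/3$, either by (R3) or because the preceding state covers $[T/2,T]$. During the interval the position rises by only $O(\rho^2T)$. With (7) and (9), this gives

$$-2\rho^3t\le\lambda(P_i)\le-\Omega(\rho^2t). \tag{15}$$

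In particular the cap is idle.

Any two $P_i$ have always had speeds within a factor 4, so their positions differ by at most $2t$. In states 110 and 010, a signal $P_i$ with $s_i\approx1$ gains at rate at least $1/2$ on one with $s_i\approx0$. It therefore dominates by the end of that state. It remains faster during the next flip and the next state. Hence:

$$\text{in states 101 and 001, each }P_i\text{ with }s_i\approx1\text{ dominates each }P_l\text{ with }s_l\approx0. \tag{16}$$

*Part 3: layers $k\ge4$ with bit 0.* Let $A$ be the follower after $\tau_0$, with associated $y$ and $\mu$. We claim that $y\gtrsim\gamma_k$ in every step and that $\log S_y\ge-3\rho t$.

The bound on $S_y$ holds at $\tau$. For $k>j$ this is (R4), and for $k=j$ it holds because $A$ is then the leader. The slope of $\log S_y$ is $\log y$, so it suffices to deduce $y\gtrsim\gamma_k$ from the bound at the start of a step.

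During the flip, if $k=j$, the particle $A$ has depth less than $W$ at the start of each step. So (13) and Lemma 2(a) give $y\gtrsim\mu\gtrsim\gamma_k$. In all other cases $H_k\approx h_k$ and $\mu\approx\gamma_k$. By (15), the $P_i$ contribute a fraction less than $\zeta$ of $S_y$ at the start, so

$$y\gtrsim\min(\hat A,h_k). \tag{17}$$

Together with $\max(\hat A,y)\gtrsim\gamma_k$, this proves the claim.

The $P_i$ are consequently negligible at both ends of every step, and $y$ is approximately a mean of $\hat A$ and $H_k$. If the floor acted on $A$, we would have $y\lesssim h_k$. Then (4) would give $A\gtrsim\delta$, a contradiction.

After $\tau_0$, Lemma 2(a) and (17) give $\hat A\lesssim\gamma_k$. So $H_k$ gains on $A$ at rate at least 1. Its deficit at $\tau_0$ is $O(\rho^4\tau)$ by (9). From a time $O(\rho^4\tau)$ onward it dominates $A$. Then $y\approx h_k$ and $\hat A\approx\delta$, and the depth of $A$ has slope at least $\rho^{11}$.

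*Part 4: the floor is idle.* This is now known for the clock layers, for leaders, for the overtaking particle in a flip, and for the particles of Part 3. There remain the followers of layers $k\ge4$ with bit 1.

For these, $s_1\lesssim s_k$ throughout, by (14). If the floor acted, every owner of the associated $y$ would have speed $\lesssim(1-s_k)h_k+s_kK$. Lemma 3(a) and (4) would again give $A\gtrsim\delta$.

*Part 5: layers $k\ge4$ with bit 1.* After $\tau_0$ we have $H_k\approx\chi$. Thus $\lambda(H_k)\le-\rho^4t/3$ for $t\ge2\tau_0$, and every $P_i$ dominates $H_k$.

The follower $A$ has position at most $(\rho+3)t-\rho^{13/2}\tau$. By (15), every $P_i$ dominates it while $t=O(\rho^3\tau)$.

In state 101 the owner $P_3$ has $s_3\approx1$. By (16), we may delete all owners of $y$ except the $P_i$ with $s_i\approx1$, whose speeds are $\approx K$. Thus $y\approx K$, and (4) gives $\hat A\approx\delta$. The state lasts $\Theta(\rho^3\tau)$, so at its end the depth of $A$ is $\Omega(\rho^{14}\tau)$.

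It follows that $\tau'=\Omega(\rho^{14}\tau)$, so the whole table in Part 1 is completed. It also follows that every $P_i$ dominates $A$ while $t=O(\rho^{10}\tau)$.

If $k>j'$, then $P_{j'}$ is an owner of $y$ and $s_{j'}\approx1$. The same argument therefore applies in state 001. It raises the depth of $A$ to $\Omega(\rho^{21}\tau)$.

*Part 6: layer $j'$.* At the start of state 100, its follower has depth $O(\rho^{14}\tau)$ by (12). From then on,

$$s_1+s_i\lesssim1\qquad(3\le i<j').$$

For $i\ge4$ this holds because $s_i\approx0$. For $i=3$ it follows from the table and (14).

All owners of the follower's $y$ therefore have speed $\lesssim K-\omega$. By (4), $\hat A\ge\theta_{j'}\omega$, so the depth has slope at most $2\rho^3$. It is thus still $O(\rho^{14}\tau)$ when state 000 begins.

In that state all signals have speed less than 1. So $y\le\max(\hat A,1)$, and Lemma 2(a) gives $\hat A\gtrsim4R_{j'}$. The depth now has slope at most $-1$. Hence $\tau'=O(\rho^{14}\tau)$.

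At $\tau'$, the other followers in layers $k\ge4$ have depth $\Omega(\rho^7\tau')$, by Parts 3 and 5. So the layer that ceases to be settled is $j'$, and (R2) holds for $k\ge4$. State 000 covers $[\tau'/2,\tau']$, which gives (R1), (R3) and the rest of (R2). Part 3 gives (R4). ∎

**Theorem 1.** *Fix $c\ge1$ and $p_1\ge2$. For every sufficiently large $N$ there are $8N-5$ affine functions of $3N+1$ variables, with rational coefficients of $N^{O(1)}$ bits, having the following property. Run algorithm (2) from uniform multipliers, with any exponents satisfying $2\le p_{l+1}\le cp_l$. If*

$$p_1+\dots+p_r\le2^{2^N},$$

*then:*

(a) *$x^1,\dots,x^r$ are unique, and $2^{-N^{O(1)}}\le f_i(x^l)\le2^{3N}$ for all $i$ and $l\le r$;*

(b) *$F(x)\ge\frac54F^*$ for every $x$ in the convex hull of $x^1,\dots,x^r$;*

(c) *$D_r\le\frac34F^*$.*

*The same statements hold for the Chebyshev problem of minimizing $\max_i|f_i|$.*

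**Proof.** Apply Lemma 4 repeatedly from $t_1$. The binary number $s_N\cdots s_4$ starts at $2^{N-3}-1$, and each flip of a layer $k\ge4$ lowers it by one. So the index first equals $N$ after $2^{N-4}$ applications, at a time

$$\tau^*\ge W\rho^{13\cdot2^{N-4}}\ge W+2^{2^N}\ge t_r.$$

Until then $s_N\approx1$, so $M_{s_N}\approx\gamma_N+R_N$, which is less than $g_-\approx G$. By (7), $g_-$ dominates all particles other than its copies. The truncation for $z$ is therefore idle too. Thus the auxiliary process is algorithm (2), and (a) follows from Lemma 1 and (9).

We next estimate $F^*$, writing $R=R_N$. Let $x^\circ$ be given by $z=0$, $s_1=\dots=s_N=0$ and $y_{kb}=\mu_{kb}$. All functions at $x^\circ$ lie in $(0,3R+1]$. Consider the convex combinations

$$\ell_1=\frac{A_{N1}+\theta_Ny_{N1}}{1+\theta_N},\qquad\ell_2=\frac{2\ell_1+X_N}{3}.$$

By (5), $\ell_2$ depends only on $z$ and equals $\gamma_N+3R$ at $z=0$. By Lemma 1 it lies in $(0,2]$ at $z=1$. So $\ell_2\ge2.97R$ for $z\le1/100$. For $z\ge1/100$ we have $g_+\ge6R$. Hence, with or without absolute values,

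$$2.97R\le F^*\le3R+1. \tag{18}$$

For $2\le l\le r$ we have $\ell_1(x^l)\approx\gamma_N+4R$. Take a convex combination $x$ of the iterates. If $x^1$ has coefficient at least $1/50$, then $g_+(x)\ge4R$. Otherwise $\ell_1(x)\ge3.92R$. With (18), this proves (b).

By (3), the function $\sum_iu_i^{r+1}f_i$ is constant, so we may evaluate $D_r$ at $x^\circ$. There $g_\pm=2R$. By domination and (6), all other functions have total multiplier $o(1)$. So $D_r\le(2+o(1))R$, which proves (c). ∎

The example has repeated functions, but the slow behaviour does not depend on degeneracy.

**Theorem 2.** *Fix a sequence of exponents as in Theorem 1. Then (b), (c) and the positivity of all $f_i(x^l)$ hold on an open set of affine data. This set contains problems with a unique solution that satisfy all the regularity assumptions of [3, Section 2.2].*

**Proof.** Only finitely many iterations are involved. At each of them the function values are positive and the Hessian is positive definite. So the iterates depend continuously on the data.

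The gradients span $\mathbf R^n$ and have a strictly positive linear dependence. Hence $F$ is coercive, uniformly for nearby data, and $F^*$ is continuous in the data. The inequalities obtained for (b) and (c) were strict, so they persist.

For generic data, any $n$ gradients are independent and no $n+2$ functions agree at a point. A solution then has exactly $n+1$ active functions, all with positive multipliers, and it is unique. The active vectors $(-1,\nabla f_i)$ are independent. The second-order condition is vacuous, because the active gradients span $\mathbf R^n$. The smoothness assumptions hold for any affine functions. ∎

We do not bound the bit length of the perturbed data in Theorem 2.

## 6. Examples of exponent sequences

We compare the three variants tested in [3], and Lawson's algorithm, on the problems of Theorem 1. The target is $F(x^r)<\frac54F^*$.

### 6.1. Growing exponent with multipliers

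Let $p_{r+1}=cp_r$ with $c>1$. Then $p_1+\dots+p_r=O(c^r)$. The target requires at least $2^N/\log c-O(1)$ iterations and a final exponent $\Omega(2^{2^N})$. This covers Algorithm 3 of [3], where $p_1=c=10$.

### 6.2. Fixed exponent with multipliers

If $p_r=p$ for all $r$, more than $2^{2^N}/p$ iterations are required. This covers Algorithm 2 of [3]. With $p=2$ and absolute values, it covers Lawson's algorithm.

### 6.3. Growing exponent without multipliers

If the multipliers are kept uniform, comparison of norms gives $F(x^r)\le m^{1/p_r}F^*$. With $p_r=10^r$, which is Algorithm 1 of [3], the target is reached in $O(\log\log N)$ iterations with $p_r=O(\log N)$.

## 7. Conclusions

The local convergence theory of the accelerated least *p*th algorithm cannot be supplemented by a polynomial global bound at the level $\xi=0$, for any fixed growth factor. This is so even for linear problems, constant accuracy and arbitrary averaging of the iterates.

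Propositions 1 and 2 show that two of our restrictions are needed. The delay disappears if the growth factor is large compared with $\log m$ and the logarithm of the range of the function values. For averaged iterates on convex problems, it also disappears if the level is placed above the optimum, within a constant factor of it.

The examples use long coefficients and exact arithmetic, and say nothing about typical engineering problems. We have not proved a matching upper bound.

## References

[1] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications", *Theory of Computing* 8 (2012) 121–164.

[2] J.W. Bandler and C. Charalambous, "Practical least pth optimization of networks", *IEEE Transactions on Microwave Theory and Techniques* MTT-20 (1972) 834–840.

[3] C. Charalambous, "Acceleration of the least pth algorithm for minimax optimization with engineering applications", *Mathematical Programming* 17 (1979) 270–297.

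[4] A.K. Cline, "Rate of convergence of Lawson's algorithm", *Mathematics of Computation* 26 (1972) 167–176.

[5] A. Ene and A. Vladu, "Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares", *Proceedings of Machine Learning Research* 97 (2019) 1794–1801.

[6] J. Fearnley, "Exponential lower bounds for policy iteration", in: *Proceedings of ICALP* (2010).

[7] O. Friedmann, "An exponential lower bound for the parity game strategy improvement algorithm as we know it", in: *Proceedings of LICS* (2009).

[8] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) 159–175.

[9] C.L. Lawson, *Contributions to the theory of linear least maximum approximation*, Ph.D. thesis, University of California, Los Angeles (1961).

[10] J.R. Rice and K.H. Usow, "The Lawson algorithm and extensions", *Mathematics of Computation* 22 (1968) 118–127.

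[11] D. Straszak and N.K. Vishnoi, "IRLS and slime mold: equivalence and convergence", arXiv:1601.02712 (2016).

[12] P. Tseng and D.P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming", *Mathematical Programming* 60 (1993) 1–19.

[13] L. Yang, L.-H. Zhang and Y.-N. Zhang, "The $L_q$-weighted dual programming of the linear Chebyshev approximation and an interior-point method", arXiv:2308.07636 (2023).
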